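# Newton methods for linear inequality-constrained minimization without nondegeneracy assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-set Newton methods of the linesearch type are studied for minimizing a twice continuously differentiable function subject to linear inequalities, from a feasible point with a compact level set. Forsgren and Murray proved convergence of such methods to second-order stationary points under a linear independence assumption on the active constraints. We remove this assumption by prescribing how ties among blocking constraints are broken. The iterates remain feasible, and an iteration needs one matrix factorization and no inner iteration. In exact arithmetic, every limit point satisfies the second-order necessary conditions on the null space of the active constraints. If a limit point satisfies the second-order sufficient condition on the critical cone, the whole sequence converges. If, moreover, the Hessian is locally Lipschitz continuous, then for suitably regularized Newton directions the working set is eventually constant and the rate is q-quadratic. Neither strict complementarity nor a nonsingular reduced Hessian is required.

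**Key words.** linear inequality constraints, active-set method, degeneracy, anti-cycling, negative curvature, quadratic convergence

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1. Introduction

The subject of this paper is the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\qquad Ax\ge b, \tag{1.1}
$$

where $A$ is an arbitrary real $m\times n$ matrix. Forsgren and Murray [9] analyze a family of feasible linesearch methods for (1.1) that may delete several constraints at once and use one factorization per iteration. Their Theorem 4.6 shows that limit points satisfy the second-order necessary conditions. It rests on their assumption A3: the active constraints are linearly independent at every point that is second-order stationary when those constraints are treated as equalities. For quadratic convergence they also require positive multipliers and a positive definite reduced Hessian. They remark that all general algorithms known to them that avoid A3 contain an inner iteration.

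We show that no inner iteration is needed. It suffices to prescribe which constraint is added when the linesearch meets several at once. The rule stores one $m$-vector and one scalar, is deterministic, and does not perturb the problem. With this rule, A3 can be deleted from the global convergence theorem. Without some rule it cannot (section 6). With regularized Newton directions and a Lipschitz Hessian, we also obtain the quadratic rate from second-order sufficiency alone.

Our rule descends from the perturbation methods of linear programming; see Charnes [4], Dantzig, Orden, and Wolfe [5], and Wolfe [20]. Fletcher [7] extends Wolfe's recursive method to general linearly constrained problems. Such methods resolve degeneracy at the current point. For a nonlinear objective there is a further difficulty, since the iterates may approach a degenerate point without reaching it. The EXPAND procedure of Gill et al. [10], which is recommended in [9], relaxes feasibility, and Hall and McKinnon [14] show that it can cycle.

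Linear independence can also be avoided by projecting onto the feasible set, as in Calamai and Moré [3] and Hager and Zhang [13]. Second-order methods of this kind are given by Lu et al. [17] and Hager and Tarzanagh [12]. For general $A$, each projection is a quadratic program. The local analysis in [12] assumes linear independence and strong second-order sufficiency. Interior methods, such as that of Haeser, Liu, and Ye [11], require strictly feasible iterates instead. Fast local convergence at degenerate solutions is obtained by Wright [21] and Izmailov and Solodov [15], using separate procedures to identify the active constraints. We know of no earlier method that works only with linear systems on a working set, has no inner iteration, and is proved to have second-order limit points for every $A$.

The main new step is Lemma 4.3. Near a limit point $\bar x$, the linear function $\nabla f(\bar x)^Tx$ cannot increase along the iterates, and it takes the same value on all working sets that are stationary at $\bar x$. Between two such working sets, every step that could decrease this function therefore has length *exactly* zero. This makes a perturbation argument applicable, provided the perturbation is carried through the steps of positive length.

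## 2. Notation and assumptions

The iterates are $x_{k+1}=x_k+\alpha_kp_k$, and $f_k$, $g_k$, $H_k$ denote the value, gradient, and Hessian of $f$ at $x_k$. The $i$th row of $A$ is $a_i^T$. The *working set* $\mathcal W_k$ indexes linearly independent constraints that are active at $x_k$. It need not contain all active constraints, and $\mathcal W_0$ may be empty. The corresponding rows form $A_k$. The columns of $Z_k$ are an orthonormal basis for the null space of $A_k$, chosen to depend only on $\mathcal W_k$. This matrix is used only in the analysis.

The multiplier estimate $\pi_k\in\mathbb R^m$ is zero outside $\mathcal W_k$. We write

$$
\rho_k=\|g_k-A^T\pi_k\|,\qquad \omega_k=\max\{0,-\min_i(\pi_k)_i\},\qquad \lambda_k=\max\{0,-\lambda_{\min}(Z_k^TH_kZ_k)\},
$$

with $\lambda_k=0$ if the null space is trivial. Observe that $\|Z_k^Tg_k\|\le\rho_k$. Only two assumptions are in force.

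**A1.** $f$ is twice continuously differentiable.

**A2.** $x_0$ is feasible and $\{x:Ax\ge b,\ f(x)\le f(x_0)\}$ is compact.

Let $x^*$ be feasible, with active set $\mathcal A^*$. As in [9], $x^*$ satisfies the *second-order necessary conditions* if

$$
\nabla f(x^*)=A^T\pi\ \text{ for some }\pi\ge0\text{ that is zero outside }\mathcal A^*, \tag{2.1a}
$$

$$
p^T\nabla^2f(x^*)p\ge0\ \text{ whenever }a_i^Tp=0\text{ for all }i\in\mathcal A^*. \tag{2.1b}
$$

The *second-order sufficient condition* consists of (2.1a) and

$$
p^T\nabla^2f(x^*)p>0\ \text{ for all nonzero }p\in\mathcal C=\{p:\nabla f(x^*)^Tp=0,\ a_i^Tp\ge0\ (i\in\mathcal A^*)\}. \tag{2.2}
$$

## 3. Definition of the algorithm

Following [9], we take $p_k=s_k+d_k+q_k$, where each of the three sequences is bounded. The requirements of sections 3.1–3.5 are implied by those of [9]. The new rule is in section 3.6, and section 3.7 is needed only for the rate. Below, $I$ is an arbitrary infinite set of iterations.

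Define the set of *blocking constraints*

$$
\mathcal P_k=\{i:a_i^Tp_k<0,\ a_i^Tx_{k+1}=b_i\}.
$$

Step $k$ is *restricted* if $\mathcal P_k\ne\emptyset$ and *unrestricted* otherwise.

### 3.1. Properties of $s_k$

We require $A_ks_k=0$, and $g_k^Ts_k<0$ unless $s_k=0$. Along any $I$,

$$
g_k^Ts_k\to0\quad\Longrightarrow\quad Z_k^Tg_k\to0\ \text{ and }\ s_k\to0. \tag{3.1}
$$

### 3.2. Properties of $d_k$

We require $A_kd_k=0$, $g_k^Td_k\le0$, and $d_k^TH_kd_k<0$ unless $d_k=0$. Along any $I$,

$$
Z_k^Tg_k\to0\ \text{ and }\ d_k^TH_kd_k\to0\quad\Longrightarrow\quad\lambda_k\to0\ \text{ and }\ d_k\to0. \tag{3.2}
$$

### 3.3. Properties of $\pi_k$

Along any $I$,

$$
Z_k^Tg_k\to0\quad\Longrightarrow\quad\rho_k\to0. \tag{3.3}
$$

### 3.4. Properties of $q_k$

We set $q_k=0$ if $k=0$ or step $k-1$ was restricted. A nonzero $q_k$ satisfies $g_k^Tq_k<0$ and $0\ne A_kq_k\ge0$, and

$$
i\in\mathcal W_k\ \text{ and }\ a_i^Tq_k>0\quad\Longrightarrow\quad(\pi_k)_i<0. \tag{3.4a}
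$$

Along any $I$,

$$
g_k^Tq_k\to0\quad\Longrightarrow\quad q_k\to0. \tag{3.4b}
$$

Along any $I$ such that step $k-1$ is unrestricted for all $k\in I$,

$$
g_k^Tq_k\to0\ \text{ and }\ \rho_k\to0\quad\Longrightarrow\quad\omega_k\to0. \tag{3.4c}
$$

In contrast to [9], a deleted constraint need not have a multiplier comparable to the most negative one.

### 3.5. Definition of the iterates

The linesearch is that of [9], which adapts Moré and Sorensen [18]. Fix $0<\mu<\frac12$, $\mu\le\eta<1$, and $\alpha_{\max}\ge1$. Put

$$
\phi_k(\alpha)=f(x_k+\alpha p_k),\qquad\gamma_k=-\phi_k'(0)\ge0,\qquad\kappa_k=\max\{0,-\phi_k''(0)\}.
$$

Let $\bar\alpha_k$ be the largest $\alpha\le\alpha_{\max}$ for which $x_k+\alpha p_k$ is feasible. If $\bar\alpha_k=0$, then $\alpha_k=0$ and the step is restricted. Otherwise $\alpha_k\in(0,\bar\alpha_k]$ is chosen so that

$$
\phi_k(\alpha_k)\le\phi_k(0)-\mu\left(\gamma_k\alpha_k+\tfrac12\kappa_k\alpha_k^2\right), \tag{3.5}
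$$

$$
|\phi_k'(\alpha_k)|\le\eta(\gamma_k+\kappa_k\alpha_k)\quad\text{or}\quad\alpha_k=\bar\alpha_k. \tag{3.6}
$$

Such a steplength exists. This is clear if $p_k=0$. If $p_k\ne0$, then $\gamma_k>0$, or else $p_k=d_k$ and $\kappa_k>0$. The left side of (3.5) minus its right side is then negative for small positive steplengths, and any minimizer of this difference on $[0,\bar\alpha_k]$ satisfies (3.5) and (3.6).

### 3.6. The update of the working set

We maintain a vector $r_k\in\mathbb R^m$ of *virtual slacks* and a scalar $\sigma_k$. Initially $\sigma_0=1$, and $(r_0)_i$ is $0$ for $i\in\mathcal W_0$ and $1$ otherwise.

If step $k$ is unrestricted, set $\tau_k=0$ and $\mathcal T_k=\mathcal W_k^a=\emptyset$. If it is restricted, set

$$
\tau_k=\min_{i\in\mathcal P_k}\frac{(r_k)_i}{-a_i^Tp_k},
$$

let $\mathcal T_k$ be the set of minimizing indices, and choose a nonempty $\mathcal W_k^a\subseteq\mathcal T_k$. In both cases,

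$$
\mathcal W_{k+1}=\{i\in\mathcal W_k:a_i^Tp_k=0\}\cup\mathcal W_k^a. \tag{3.7}
$$

The choice of $\mathcal W_k^a$ must keep the rows of $A_{k+1}$ independent. A single index always does so, because its row is not orthogonal to $p_k$ while the retained rows are. Finally,

$$
\sigma_{k+1}=\begin{cases}\min\{\sigma_k,\tau_k\}&\text{if }\alpha_k=0,\\ \sigma_k&\text{if }\alpha_k>0,\end{cases}\qquad r_{k+1}=r_k+\tau_kAp_k+u_k, \tag{3.8}
$$

where $(u_k)_i=\sigma_{k+1}/(k+1)$ for $i\in\mathcal T_k\setminus\mathcal W_k^a$ and $(u_k)_i=0$ otherwise.

When $\alpha_k>0$, the number $\tau_k$ may have either sign. Since $Ap_k$ is already needed for $\bar\alpha_k$, the rule costs $O(m)$ additional operations.

**Lemma 3.1.** *For every $k$, we have $\sigma_k>0$, $(r_k)_i=0$ for $i\in\mathcal W_k$, and $(r_k)_i>0$ for every $i\notin\mathcal W_k$ that is active at $x_k$. Moreover, $\alpha_k=0$ implies $\tau_k>0$.*

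*Proof.* The first sentence holds for $k=0$; suppose it holds for $k$. Since $A_kp_k\ge0$, the sets $\mathcal P_k$ and $\mathcal W_k$ are disjoint. If $\alpha_k=0$, the members of $\mathcal P_k$ are active at $x_k$, so $\tau_k>0$. Hence $\sigma_{k+1}>0$.

Let $i$ be active at $x_{k+1}$, as is every member of $\mathcal W_{k+1}$. There are three cases.

- If $a_i^Tp_k=0$, then $i$ is active at $x_k$. Neither its virtual slack nor its membership of the working set changes.
- If $a_i^Tp_k>0$, then $\alpha_k=0$ and $i$ is active at $x_k$. Thus $(r_{k+1})_i\ge\tau_ka_i^Tp_k>0$, and $i\notin\mathcal W_{k+1}$.
- If $a_i^Tp_k<0$, then $i\in\mathcal P_k$. Thus $(r_k)_i+\tau_ka_i^Tp_k\ge0$, with equality exactly when $i\in\mathcal T_k$. After $u_k$ is added, the entry is zero exactly when $i\in\mathcal W_k^a$. ∎

### 3.7. Additional properties for a quadratic rate

For the rate, we require constants $\beta,c>0$ such that the following hold for all large $k$. First,

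$$
q_k=0\ \text{ if }\ \omega_k\le\beta\sqrt{\rho_k},\qquad d_k=0\ \text{ if }\ \lambda_k\le\beta\sqrt{\rho_k},\qquad\rho_k\le c\|Z_k^Tg_k\|. \tag{3.9}
$$

Second, if $\rho_k>0$, there is a symmetric matrix $B_k$ with

$$
\lambda_{\min}(B_k)\ge\rho_k/c,\qquad\|B_k-Z_k^TH_kZ_k\|\le c(\rho_k+\lambda_k), \tag{3.10}
$$

$$
s_k^N=-Z_kB_k^{-1}Z_k^Tg_k,\qquad s_k=\min\{1,\sqrt{\rho_k}/\|s_k^N\|\}\,s_k^N. \tag{3.11}
$$

Third, the linesearch takes $\alpha_k=\min\{1,\bar\alpha_k\}$ whenever this value satisfies (3.5) and (3.6).

A threshold on deletions is suggested in [9, section 5.5]. The use of the square root of a residual comes from Facchinei, Fischer, and Kanzow [6], and regularization proportional to the gradient is analyzed by Li et al. [16]. Section 5 shows that all the requirements can be met simultaneously.

## 4. Convergence results

Throughout this section, A1 and A2 hold and the iterates obey sections 3.1–3.6. The first lemma collects facts about the linesearch. Its arguments are those of [9, section 4] and [18], and we include them because our hypotheses are weaker.

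**Lemma 4.1.**

(i) $\|x_{k+1}-x_k\|\to0$.

(ii) *Along the unrestricted steps, $\gamma_k\to0$ and $\lambda_k\to0$.*

(iii) *Among any $n+1$ consecutive steps, at least one is unrestricted.*

*Proof.* We first show that, along any $I$,

$$
\gamma_k+\kappa_k\to0\quad\Longrightarrow\quad p_k\to0\ \text{ and }\ \lambda_k\to0. \tag{4.1}
$$

The terms $g_k^Ts_k$, $g_k^Td_k$, and $g_k^Tq_k$ are nonpositive and sum to $-\gamma_k$, so each tends to zero. By (3.1) and (3.4b), so do $s_k$, $q_k$, and $Z_k^Tg_k$. Then $0\ge d_k^TH_kd_k=\phi_k''(0)+o(1)\ge-\kappa_k+o(1)$, and (3.2) gives (4.1).

By (3.5) and A2, the iterates lie in a compact set and

$$
\gamma_k\alpha_k+\kappa_k\alpha_k^2\to0. \tag{4.2}
$$

If $\|\alpha_kp_k\|$ were bounded away from zero along some $I$, then so would be $\alpha_k$ and $\|p_k\|$. This contradicts (4.2) and (4.1), and proves (i).

For (ii), suppose that $\gamma_k+\kappa_k\ge\epsilon>0$ along a set $I$ of unrestricted steps. By (4.2), $\alpha_k\to0$ along $I$. An unrestricted step with $\alpha_k=\bar\alpha_k$ has $\alpha_k=\alpha_{\max}$, so the first alternative of (3.6) eventually holds. Uniform continuity of the Hessian on compact sets gives $\phi_k'(\alpha_k)=-\gamma_k+\alpha_k(\phi_k''(0)+o(1))$. Therefore

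$$
0\le(1-\eta)\gamma_k\le\alpha_k\left(\phi_k''(0)+\eta\kappa_k+o(1)\right).
$$

It follows that $\gamma_k\to0$, so eventually $\phi_k''(0)=-\kappa_k\le-\epsilon/2$. Since $\alpha_k>0$, the right side is then negative, a contradiction. Now (4.1) gives (ii).

For (iii), a restricted step leaves a nonempty working set. Each further consecutive restricted step has $q_k=0$ and enlarges it. A working set has at most $n$ members. ∎

Now fix a limit point $\bar x$ and put $\bar g=\nabla f(\bar x)$. A statement about iteration $k$ holds *near $\bar x$* if, for some $\epsilon>0$, it holds whenever $k\ge1/\epsilon$ and $\|x_k-\bar x\|\le\epsilon$. Equivalently, it does not fail along any subsequence converging to $\bar x$. By Lemma 4.1(i), such a statement also holds, near $\bar x$, at all of the iterations $k-N,\dots,k+N$, for any fixed $N$. For example, near $\bar x$ all members of $\mathcal W_k$ and $\mathcal W_{k+1}$ are active at $\bar x$.

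Call a set $\mathcal W$ of independent constraints *stationary* if they are active at $\bar x$ and $\bar g=A^T\pi$ for some $\pi$ that is zero outside $\mathcal W$. This vector is unique and is denoted by $\pi(\mathcal W)$. A stationary set is *optimal* if $\pi(\mathcal W)\ge0$. Iteration $k$ is a *release* if $\mathcal W_k$ is stationary but not optimal and step $k-1$ was unrestricted.

By (3.3) and the independence of the rows, along any $I$,

$$
x_k\to\bar x\ \text{ and }\ \mathcal W_k=\mathcal W\text{ stationary}\quad\Longrightarrow\quad\rho_k\to0\ \text{ and }\ \pi_k\to\pi(\mathcal W). \tag{4.3}
$$

The next lemma shows that no search direction near $\bar x$ is an ascent direction for $\bar g^Tx$.

**Lemma 4.2.** *There is a $\delta>0$ such that the following hold near $\bar x$.*

(i) *If $\mathcal W_k$ is not stationary, or if $k$ is a release, then $\bar g^Tp_k\le-\delta$ and step $k$ is restricted.*

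(ii) *In every other case, $\bar g^Tp_k=0$.*

(iii) *If $\mathcal W_k$ is optimal, then $\mathcal W_{k+1}$ is optimal and $\pi(\mathcal W_{k+1})=\pi(\mathcal W_k)$.*

*Proof.* Suppose that no $\delta$ gives the inequality in (i). Then there is a subsequence of iterations of the kind described in (i) along which $x_k\to\bar x$, $\mathcal W_k=\mathcal W$ is fixed, and $\liminf\bar g^Tp_k\ge0$. Since $p_k$ is bounded, $\gamma_k\to0$, and so $g_k^Ts_k\to0$ and $g_k^Tq_k\to0$. By (3.1), $\mathcal W$ is stationary, so these iterations are releases. But (4.3) and (3.4c) give $\pi(\mathcal W)\ge0$, a contradiction.

Thus $\delta$ exists. The iterations in (i) have $\gamma_k\ge\delta/2$ near $\bar x$, and by Lemma 4.1(ii) their steps are restricted.

Two cases remain. If $\mathcal W_k$ is stationary and step $k-1$ was restricted, then $A_kp_k=0$, so $\bar g^Tp_k=0$. If $\mathcal W_k$ is optimal, then (4.3) shows that, near $\bar x$, $(\pi_k)_i>0$ whenever $\pi(\mathcal W_k)_i>0$. By (3.4a), every such $i$ has $a_i^Tp_k=0$ and belongs to $\mathcal W_{k+1}$. This gives both $\bar g^Tp_k=0$ and (iii). ∎

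**Lemma 4.3.** *Fix $N$. Near $\bar x$, if $\mathcal W_k$ and $\mathcal W_l$ are stationary and $k<l\le k+N$, then*

$$
\alpha_j\,\bar g^Tp_j=0\qquad\text{for }k\le j<l.
$$

*Proof.* The constraints in $\mathcal W_k$ are active at both $x_k$ and $\bar x$. Hence $\bar g^T(x_k-\bar x)=\pi(\mathcal W_k)^TA(x_k-\bar x)=0$, and likewise $\bar g^T(x_l-\bar x)=0$. Therefore

$$
\sum_{j=k}^{l-1}\alpha_j\,\bar g^Tp_j=0.
$$

By Lemma 4.2, no term is positive. ∎

The virtual slacks are used only in the following lemma.

**Lemma 4.4.** *Fix $N$. Near $\bar x$, if $k$ is a release, then $\mathcal W_l\ne\mathcal W_k$ for $k<l\le k+N$.*

*Proof.* Suppose that $\mathcal W_l=\mathcal W_k$, and put $\pi=\pi(\mathcal W_k)$. By Lemma 3.1, $\pi^Tr_k=\pi^Tr_l=0$. Since $A^T\pi=\bar g$, summing (3.8) gives

$$
0=\sum_{j=k}^{l-1}\tau_j\,\bar g^Tp_j+\sum_{j=k}^{l-1}\pi^Tu_j. \tag{4.4}
$$

No term of the first sum is positive. Indeed, if $\alpha_j>0$, then $\bar g^Tp_j=0$ by Lemma 4.3. If $\alpha_j=0$, then $\tau_j>0$ by Lemma 3.1 and $\bar g^Tp_j\le0$ by Lemma 4.2.

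Since $k$ is a release, $\bar g^Tp_k\le-\delta$. Lemma 4.3 then forces $\alpha_k=0$. Consequently $\tau_k>0$, the first sum is at most $-\delta\tau_k$, and $\sigma_{j+1}\le\tau_k$ for all $j\ge k$. The last inequality gives $\|u_j\|_\infty\le\tau_k/(k+1)$ for $j\ge k$. Thus (4.4) implies

$$
0\le\tau_k\left(-\delta+\frac{N\|\pi\|_1}{k+1}\right).
$$

There are only finitely many vectors $\pi(\mathcal W)$, so this is false for large $k$. ∎

**Lemma 4.5.** *Near $\bar x$, the working set $\mathcal W_k$ is optimal.*

*Proof.* Take $N=(n+2)(2^m+1)$, and let $k$ be so large and $x_k$ so close to $\bar x$ that Lemmas 4.2 and 4.4 apply at iterations $k-N,\dots,k$. Suppose that $\mathcal W_k$ is not optimal. By Lemma 4.2(iii), none of $\mathcal W_{k-N},\dots,\mathcal W_k$ is optimal.

Divide iterations $k-N,\dots,k-1$ into $2^m+1$ blocks of length $n+2$. By Lemma 4.1(iii), one of the first $n+1$ steps of each block, say step $j$, is unrestricted. By Lemma 4.2(i), $\mathcal W_j$ is stationary and $j$ is not a release. Since $\mathcal W_j$ is not optimal, step $j-1$ was restricted, and so $q_j=0$. Hence $\mathcal W_{j+1}=\mathcal W_j$, and $j+1$ is a release.

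Every block therefore contains a release. Two of these releases have the same working set, contrary to Lemma 4.4. ∎

We can now prove the main result.

**Theorem 4.6.** *Let A1 and A2 hold, and let the iterates be generated according to sections 3.1–3.6.*

(a) *Every limit point satisfies the second-order necessary conditions (2.1), and $\rho_k\to0$ and $\omega_k\to0$ along the whole sequence. If $x_k\to x^*$, then $\pi_k$ converges to a vector satisfying (2.1a).*

(b) *If a limit point $x^*$ satisfies (2.2), then $x_k\to x^*$.*

(c) *Suppose, in addition to the hypothesis of (b), that $\nabla^2f$ is Lipschitz continuous near $x^*$ and that the requirements of section 3.7 hold. Then there is a constant $C$ such that, for all large $k$, the working set is constant, $p_k=s_k$, $\alpha_k=1$, and*

$$
\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2.
$$

*Proof.* (a) Let $x^*$ be a limit point. Lemma 4.5 supplies an optimal working set, which gives (2.1a). By Lemma 4.1(i) and (iii), some subsequence of unrestricted steps converges to $x^*$, and we may take its working set to be a fixed $\mathcal W\subseteq\mathcal A^*$. By Lemma 4.1(ii), $\nabla^2f(x^*)$ is positive semidefinite on the null space of these constraints. This implies (2.1b).

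Every subsequence has a further subsequence along which $x_k$ converges and $\mathcal W_k$ is fixed and optimal for the limit. By (4.3), $\rho_k+\omega_k\to0$ along it, and hence along the whole sequence. If $x_k\to x^*$, then Lemma 4.2(iii) shows that $\pi(\mathcal W_k)$ equals a fixed $\pi^*\ge0$ for all large $k$. By (4.3), $\pi_k\to\pi^*$.

(b) Put $e_k=x_k-x^*$. Near $x^*$ the working set is optimal, so $A_ke_k=0$ and $\nabla f(x^*)^Te_k=0$. Since $x_k$ is feasible, $e_k\in\mathcal C$. By (2.2) and Taylor's theorem, there are $c_0,\epsilon>0$ such that

$$
f_k-f(x^*)\ge c_0\|e_k\|^2\qquad\text{and}\qquad g_k^Te_k\ge c_0\|e_k\|^2 \tag{4.5}
$$

whenever $k\ge1/\epsilon$ and $\|e_k\|\le\epsilon$.

The values $f_k$ decrease to $f(x^*)$. Thus, for large $k$, $\|e_k\|\le\epsilon$ implies $\|e_k\|\le\epsilon/2$, which by Lemma 4.1(i) implies $\|e_{k+1}\|\le\epsilon$. Since $x^*$ is a limit point, $\|e_k\|\le\epsilon$ for all large $k$. Then (4.5) gives $e_k\to0$.

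(c) Let $k$ be large. Since $A_ke_k=0$, we have $g_k^Te_k\le\|Z_k^Tg_k\|\,\|e_k\|$. Also $Z_k^T\nabla f(x^*)=0$. Hence (4.5) and (3.9) give

$$
c_0\|e_k\|\le\|Z_k^Tg_k\|\le\rho_k\le c\|Z_k^Tg_k\|=O(\|e_k\|). \tag{4.6}
$$

*The working set becomes constant.* Both $\pi_k$ and $\pi^*$ vanish outside $\mathcal W_k$, and

$$
\|A^T(\pi_k-\pi^*)\|\le\rho_k+\|g_k-\nabla f(x^*)\|=O(\rho_k).
$$

There are finitely many working sets, each with independent rows, so $\omega_k\le\|\pi_k-\pi^*\|=O(\rho_k)$. Since $\rho_k\to0$, (3.9) gives $q_k=0$ for large $k$. From then on the working set can only grow. It is therefore eventually constant, and all later steps are unrestricted. Write $Z$ for the final $Z_k$.

By Lemma 4.1(ii), $Z^T\nabla^2f(x^*)Z$ is positive semidefinite. Lipschitz continuity and (4.6) give $\lambda_k=O(\|e_k\|)=O(\rho_k)$. So $d_k=0$ for large $k$, by (3.9).

If $e_k=0$, then $p_k=0$ and the assertions are immediate. Assume $e_k\ne0$, so that $\rho_k>0$.

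*The direction is the regularized Newton direction.* Put $E_k=B_k-Z^TH_kZ$. By (3.10) and (4.6),

$$
\|E_k\|=O(\|e_k\|),\qquad\|B_k^{-1}\|=O(1/\|e_k\|).
$$

Since $e_k=ZZ^Te_k$,

$$
Z^Tg_k=Z^TH_ke_k+O(\|e_k\|^2)=B_kZ^Te_k+O(\|e_k\|^2).
$$

Therefore $\|s_k^N\|=O(\|e_k\|)=o(\sqrt{\rho_k})$, and (3.11) gives $p_k=s_k=s_k^N$.

*The unit step is taken.* The matrices $B_k$ are bounded, and

$$
\gamma_k=p_k^TZB_kZ^Tp_k\ge\|Z^Tg_k\|^2/\|B_k\|\ge c_0^2\|e_k\|^2/\|B_k\|.
$$

Uniformly for $0\le\alpha\le1$, it follows that

$$
\phi_k''(\alpha)=\gamma_k+O(\|e_k\|^3)=(1+o(1))\gamma_k.
$$

In particular $\kappa_k=0$ and $|\phi_k'(1)|=o(\gamma_k)$. Since $\mu<\frac12$, (3.5) holds for every steplength in $(0,1]$. Thus $\min\{1,\bar\alpha_k\}$ satisfies (3.5) and (3.6), and it is taken. If $\bar\alpha_k<1$, the step would be restricted, which has been excluded. Hence $\alpha_k=1$.

Finally,

$$
Z^Tg_{k+1}=Z^Tg_k+Z^TH_kp_k+O(\|p_k\|^2)=-E_kZ^Tp_k+O(\|p_k\|^2)=O(\|e_k\|^2).
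$$

The first inequality of (4.6), at iteration $k+1$, completes the proof. ∎

For a convergent sequence, Lemma 4.5 places the iterates in the face exposed by $-\nabla f(x^*)$ after finitely many steps. This is the identification property characterized by Burke and Moré [2], obtained here without projections.

The hypothesis of (c) allows dependent active constraints, zero multipliers, and a singular Hessian on the final null space. For example, (2.2) holds at the origin for $f(x)=(x_1+x_2)^2$ subject to $x\ge0$.

## 5. Computation of the search direction

We now construct directions with all the required properties from one factorization of

$$
K_k=\begin{pmatrix}H_k&A_k^T\\A_k&0\end{pmatrix}.
$$

The idea of eliminating the constraints first and modifying only the remaining pivots is due to Forsgren and Murray [8]. We let the size of the modification depend on $\rho_k$.

### 5.1. The factorization

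Split the variables into two groups, so that $A_k=(F\ \ G)$ and $H_k$ has blocks $H_{ij}$. Put

$$
K_{11}=\begin{pmatrix}H_{11}&F^T\\F&0\end{pmatrix},\qquad K_{12}=\begin{pmatrix}H_{12}\\G\end{pmatrix}.
$$

Eliminate $K_{11}$ first, and factorize the Schur complement as

$$
H_{22}-K_{12}^TK_{11}^{-1}K_{12}=M\Lambda M^T,\qquad\Lambda\text{ diagonal}.
$$

We require that $H_{11}$ be positive definite on the null space of $F$, and that $K_{11}^{-1}$, $M$, and $M^{-1}$ be bounded independently of $k$.

These requirements can always be met. If $F$ is square and nonsingular, the first is vacuous, and $K_{11}^{-1}$ is bounded because there are finitely many such $F$. The method of Bunch and Parlett [1] factorizes any symmetric matrix, after permutation, as $LDL^T$. Here $D$ has diagonal blocks of order one or two, and $L$ is unit lower triangular with entries bounded by an absolute constant. Diagonalizing the blocks by rotations gives $M$ and $\Lambda$. A larger first group of variables, as in [8], avoids forming a full reduced Hessian.

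Let $\hat\lambda=\max\{0,-\min_i\Lambda_{ii}\}$. For $t>0$, define

$$
\Lambda(t)=\operatorname{diag}(\max\{|\Lambda_{ii}|,t\}),\qquad H(t)=H_k+\begin{pmatrix}0&0\\0&M(\Lambda(t)-\Lambda)M^T\end{pmatrix}.
$$

Let $K(t)$ be $K_k$ with $H(t)$ in place of $H_k$. Its factors are those of $K_k$, with $\Lambda(t)$ in place of $\Lambda$. In particular, $K(1)^{-1}$ is bounded.

**Lemma 5.1.** *There are constants $c_1,c_2>0$, independent of $k$ and $t$, such that*

$$
c_1\hat\lambda\le\lambda_k\le c_2\hat\lambda,\qquad\lambda_{\min}(Z_k^TH(t)Z_k)\ge c_1\min\{1,t\},\qquad\|H(t)-H_k\|\le c_2(t+\lambda_k).
$$

*Proof.* Define $Y_1,Y_2$ by $H_{11}Y_1+F^TY_2=-H_{12}$ and $FY_1=-G$. They are bounded because $K_{11}^{-1}$ is. The null space of $A_k$ consists of the vectors

$$
p(w,y)=\begin{pmatrix}w+Y_1M^{-T}y\\M^{-T}y\end{pmatrix},\qquad Fw=0,
$$

and $\|p(w,y)\|^2$ lies between two fixed positive multiples of $\|w\|^2+\|y\|^2$. For $p=p(w,y)$, substitution gives

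$$
p^TH_kp=w^TH_{11}w+y^T\Lambda y,\qquad p^TH(t)p=w^TH_{11}w+y^T\Lambda(t)y. \tag{5.1}
$$

If $V$ is an orthonormal basis for the null space of $F$, the leading block of $K_{11}^{-1}$ is $V(V^TH_{11}V)^{-1}V^T$. Hence $w^TH_{11}w\ge\|w\|^2/\|K_{11}^{-1}\|$, and the first two assertions follow from (5.1). The third follows from $0\le\Lambda(t)_{ii}-\Lambda_{ii}\le t+2\hat\lambda$. ∎

### 5.2. Computation of $\pi_k$ and $s_k$

Solve

$$
K(1)\begin{pmatrix}\tilde s\\-\tilde\pi\end{pmatrix}=\begin{pmatrix}-g_k\\0\end{pmatrix}, \tag{5.2}
$$

and extend $\tilde\pi$ by zeros to obtain $\pi_k$. Then $\rho_k=\|H(1)\tilde s\|$, and Lemma 5.1 gives $\|\tilde s\|=O(\|Z_k^Tg_k\|)$. This proves (3.3) and the last condition of (3.9), and it shows that $\rho_k$ is bounded.

If $\rho_k=0$, set $s_k=0$. Otherwise, solve (5.2) with $K(\rho_k)$ in place of $K(1)$. The first block of the solution is $s_k^N$, with $B_k=Z_k^TH(\rho_k)Z_k$, and Lemma 5.1 gives (3.10). Define $s_k$ by (3.11).

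By (3.10), $B_k$ and $s_k^N$ are bounded. Hence $-g_k^Ts_k$ is at least a fixed positive multiple of $\min\{1,\sqrt{\rho_k}\}\rho_k^2$. Together with $\|s_k\|\le\sqrt{\rho_k}$, this proves (3.1).

### 5.3. Computation of $d_k$

If $\hat\lambda\le\sqrt{\rho_k}$, set $d_k=0$. Otherwise, let $y$ be a unit coordinate vector with $y^T\Lambda y=-\hat\lambda$. Set $d_k=\pm\hat\lambda\,p(0,y)$, with the sign chosen so that $g_k^Td_k\le0$. This needs one back-substitution.

By (5.1), a nonzero $d_k$ has $d_k^TH_kd_k=-\hat\lambda^3$. In both cases,

$$
\hat\lambda\le\max\{\sqrt{\rho_k},\,|d_k^TH_kd_k|^{1/3}\},\qquad\|d_k\|=O(\hat\lambda).
$$

With Lemma 5.1 and (3.3), this gives (3.2). The condition on $d_k$ in (3.9) holds for $\beta\le c_1$.

### 5.4. Computation of $q_k$

Set $q_k=0$ if $k=0$, if step $k-1$ was restricted, or if $\omega_k\le\sqrt{\rho_k}$. Otherwise, select any set of negative components of $\tilde\pi$ that includes a most negative one. Let $v_i=-\tilde\pi_i$ on this set and $v_i=0$ elsewhere. As in [9, section 5.4], solve

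$$
K(1)\begin{pmatrix}q_k\\\zeta\end{pmatrix}=\begin{pmatrix}0\\v\end{pmatrix}.
$$

Then $A_kq_k=v\ge0$ and $\|q_k\|=O(\|v\|)$. Since $H(1)q_k$ lies in the range of $A_k^T$ and $A_k\tilde s=0$, (5.2) gives

$$
g_k^Tq_k=\tilde\pi^Tv=-\|v\|^2\le-\omega_k^2.
$$

Conditions (3.4a)–(3.4c) follow, as does the condition on $q_k$ in (3.9) for $\beta\le1$.

An iteration thus consists of one factorization, at most four solves with its factors, a linesearch, and the update of section 3.6.

## 6. Primal degeneracy

The following example shows that A3 cannot be removed from [9, Theorem 4.6] if ties are broken arbitrarily. It also shows why $r_k$ is carried through steps of positive length. The linear part is the cycling example of Hall and McKinnon [14], to which we add one nonlinear variable.

The variables are $\xi_1,\dots,\xi_4$ and $y$. Define

$$
\begin{aligned}
\ell&=-2.3\xi_1-2.15\xi_2+13.55\xi_3+0.4\xi_4,\\
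\xi_5&=-0.4\xi_1-0.2\xi_2+1.4\xi_3+0.2\xi_4,\\
\xi_6&=7.8\xi_1+1.4\xi_2-7.8\xi_3-0.4\xi_4.
\end{aligned}\tag{6.1}
$$

We minimize $f=\ell+y^4$ subject to $\xi_i\ge0$ for $i=1,\dots,6$ and $\xi_1+\dots+\xi_4\le1$. Start from $\xi=0$, $y=1$, with $\mathcal W_0=\{1,2,3,4\}$ and $\alpha_{\max}=1$. Assumptions A1 and A2 hold.

Let $s_k$ be the Newton step in $y$, and let $d_k=0$. The multipliers are the coefficients of $\ell$ when it is expressed in the working variables. When deletion is permitted, let $q_k$ increase the working variable with the most negative multiplier at unit rate, keeping $y$ and the other working variables fixed. Break ties in favor of the largest $|a_i^Tp_k|$. These choices meet all the requirements of [9, section 3].

Iteration 0 takes a unit step, which multiplies $y$ by $2/3$. Iteration 1 deletes constraint 1 and is blocked at step zero by constraint 5. The representation becomes

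$$
\begin{aligned}
\ell&=-\xi_2+5.5\xi_3-0.75\xi_4+5.75\xi_5,\\
\xi_1&=-0.5\xi_2+3.5\xi_3+0.5\xi_4-2.5\xi_5,\\
\xi_6&=-2.5\xi_2+19.5\xi_3+3.5\xi_4-19.5\xi_5.
\end{aligned}
$$

Iteration 2 again multiplies $y$ by $2/3$. Iteration 3 deletes constraint 2 and is blocked at step zero by constraints 1 and 6, of which 6 is added. The new representation is (6.1) with all indices increased by two modulo six.

The pattern repeats forever, and the iterates converge to the origin. The origin is not a first-order point, since $(\xi_1,\dots,\xi_4)=(0,1,0,1)$ is a feasible direction along which $\ell$ has slope $-1.75$.

Here $f$ decreases strictly at every second iteration, and two zero steps never occur in succession. If $r_k$ were reinitialized after every positive step, the rule of section 3.6 would select the largest $|a_i^Tp_k|$ and would fail in the same way.

With the rule as stated, iteration 1 gives $(r_2)_1=2.5$ and $(r_2)_6=20.5$. The ratios at iteration 3 are then $5$ and $8.2$, so constraint 1 is added. The next deletion moves $\xi$ along $(0,1,0,1)$ with a positive step.

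Infrequent reinitialization does no harm. Suppose that $r_k$ and $\sigma_k$ are reset at iterations whose gaps tend to infinity. Lemmas 4.1–4.3 are unaffected, and Lemma 4.4 holds when no reset occurs between $k$ and $l$. In Lemma 4.5, consider the preceding $2N$ iterations. For large $k$ one half of them contains no reset, and the proof applies to that half. Theorem 4.6 therefore remains valid.

## 7. Discussion

For the methods of [9], a tie-breaking rule costing $O(m)$ operations per iteration replaces the assumption of primal nondegeneracy. With regularized Newton directions and a locally Lipschitz Hessian, the second-order sufficient condition alone gives a constant final working set and a q-quadratic rate. Redundant constraints are allowed, and the feasible set need not have an interior.

The analysis assumes exact arithmetic, and a floating-point implementation would need tolerances for deciding which constraints are tied. It gives no polynomial bound on the number of working-set changes. Finally, the curvature condition (2.1b) is the same as in [9]. The stronger condition of nonnegative curvature on all of $\mathcal C$ is not claimed, and deciding it is NP-hard in general [19].
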